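# The Price of Bootstrapping in Multivariate Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical algorithms for multivariate distributional reinforcement learning project onto a finite support after every Bellman backup, and the projection errors accumulate over the horizon $H=(1-\gamma)^{-1}$. This work determines how much accuracy is lost in this way. For $d$-dimensional rewards and the energy distance with exponent $\alpha$, the worst-case error of the fixed point on a fine grid exceeds that of one projection by a factor $\Theta(H^{\alpha/(2d+2\alpha)})$; the best previous bound was $O(\sqrt H)$. Bootstrapping therefore multiplies the required number of atoms by $\Theta(H^{d/(d+\alpha)})$, which is less than one power of the horizon in every dimension. The rate is the same with probability weights, with signed weights, and for temporal-difference learning without the signed relaxation, which we show to converge. Finally, for normalized returns, one support can be accurate at all discount factors if and only if $\alpha\ge1$. For $\alpha=1$, the best such error with $m$ atoms is $\Theta(m^{-1/(2d+2)})$, so bootstrapping costs exactly one reward dimension.

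## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of an agent's return [BDM17]. With vector-valued rewards, the joint law determines the return distribution of every linear combination of the coordinates, so a single model can evaluate a whole family of tasks [ZCZ+21].

Wiltzer, Farebrother, Gretton and Rowland [WFGR24] gave tractable and convergent algorithms for this problem. Their categorical method fixes finitely many atoms and projects each Bellman backup onto them in maximum mean discrepancy (MMD). They found that this projection need not be affine when $d\ge2$. To obtain a convergent temporal-difference (TD) method, they allowed the weights to be negative.

Both methods converge to biased fixed points. If every possible return is within distance $h$ of an atom, one projection has error at most $h^{\alpha/2}$. The fixed-point bound of [WFGR24] is larger by a factor of order $H$. The best known factor is $\sqrt H$, due to [RBD+18] for scalar rewards and to [KH26] for the signed multivariate method. In these bounds the dimension affects only the cost of achieving a given $h$. We ask whether it also affects *the accumulation of errors*, and whether negative weights change that accumulation.

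Our main result is that the true factor is $H^{\alpha/(2d+2\alpha)}$, with or without negative weights. Errors thus accumulate more slowly as the dimension grows. The table gives the resulting number of atoms for accuracy $\varepsilon$ with rewards in $[0,1]^d$, omitting the common factor $\varepsilon^{-2d/\alpha}$.

| | General | $d=1,\ \alpha=1$ | $d=2,\ \alpha=1$ |
|---|---|---|---|
| Sufficient [WFGR24] | $H^{d+2d/\alpha}$ | $H^3$ | $H^6$ |
| Sufficient [RBD+18, KH26] | $H^{d+d/\alpha}$ | $H^2$ | $H^4$ |
| **Necessary and sufficient (this work)** | $H^{d+d/(d+\alpha)}$ | $H^{3/2}$ | $H^{8/3}$ |
| One projection, no bootstrapping | $H^d$ | $H$ | $H^2$ |

We also study supports that are coarse compared with a single reward, as when a few dozen atoms per axis are used at $\gamma=0.99$. Here the kernel is decisive. For $\alpha\ge1$, the normalized error can be made small uniformly in $H$. For $\alpha<1$, every finite support eventually incurs constant error.

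## 2 Background

We consider a finite Markov decision process (MDP) with state space $\mathcal X$, a policy $\pi$ with transition kernel $P^\pi$, and a discount factor $\gamma\in[1/2,1)$. Throughout,
$$\alpha\in(0,2),\qquad p=d+\alpha,\qquad H=(1-\gamma)^{-1}\ge2 .$$
Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $\Theta$, depend only on $d$ and $\alpha$ unless stated otherwise.

**Multivariate returns.** Rewards lie in $[0,R_{\max}]^d$. Except in Corollary 1, we rescale so that $r(x)\in[0,1/H]^d$. Undoing this multiplies every MMD by $(HR_{\max})^{\alpha/2}$. The return $G^\pi(x)=\sum_t\gamma^tr(X_t)$ then lies in $D=[0,1]^d$, and we denote its law by $\eta^\pi(x)$.

Let $b_r(y)=r+\gamma y$, and let $B_r$ be the pushforward by $b_r$. The map $b_r$ sends $D$ into $D$ and moves its points by at most $\sqrt d/H$. The function $\eta^\pi$ is the fixed point of
$$(\mathcal T^\pi\eta)(x)=\sum_{x'}P^\pi(x'\mid x)\,B_{r(x)}\eta(x').$$

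**Energy distances.** Let $\mathcal M_j$ be the set of compactly supported finite signed measures on $\mathbb R^d$ of total mass $j$. For $\mu,\nu\in\mathcal M_0$, define the potential and inner product
$$U^\nu(y)=-\frac12\int|y-z|^\alpha\,\nu(dz),\qquad \langle\mu,\nu\rangle=\int U^\nu\,d\mu .$$
For $\mu,\nu\in\mathcal M_1$, the norm $\|\mu-\nu\|$ is the MMD of the energy kernel [SR13, WFGR24]. When $d=\alpha=1$ it is the Cramér distance. We write $\overline{\mathrm{MMD}}(\eta,\eta')=\max_x\|\eta(x)-\eta'(x)\|$. Since $\|B_r\nu\|^2=\gamma^\alpha\|\nu\|^2$, the operator $\mathcal T^\pi$ is a $\gamma^{\alpha/2}$-contraction in this metric.

**Categorical projections.** A *support* is a finite set $\Xi\subset D$ with at least two points, called atoms. Let $\Pi_{\rm C}$ be the nearest-point projection of $\mathcal M_1$ onto the probability measures on $\Xi$. Let $\Pi_{\rm SC}$ be the projection onto the signed measures of mass $1$ on $\Xi$. Then $\Pi_{\rm SC}$ is affine, and $\Pi_{\rm C}=\Pi_{\rm C}\Pi_{\rm SC}$ by the Pythagorean theorem. As projections onto closed convex sets, both are firmly nonexpansive [BC17]:
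$$\|\Pi\mu-\Pi\mu'\|^2+\|(\mu-\mu')-(\Pi\mu-\Pi\mu')\|^2\le\|\mu-\mu'\|^2. \tag{1}$$

The support may depend on the state, in which case projections at $x$ are onto $\Xi(x)$. The fixed points of $\Pi_{\rm C}\mathcal T^\pi$ and $\Pi_{\rm SC}\mathcal T^\pi$ are denoted $\eta_{\rm C}$ and $\eta_{\rm SC}$. They are the limits of the categorical dynamic programming and signed TD algorithms of [WFGR24].

**Geometry of supports.** The *fill distance* of $\Xi$ is $h=\max_{y\in D}\operatorname{dist}(y,\Xi)$. Its *separation* $q$ is the least distance between two atoms, and $q\le2h$. We call $\Xi$ *regular* if $h\le\vartheta q$ for a fixed $\vartheta$. In statements about regular supports, constants may also depend on $\vartheta$. Uniform grids are regular, and a regular support has $m\asymp h^{-d}$ atoms.

## 3 Categorical TD-Learning Without Signed Measures

Before comparing the two kinds of weights, we supply a TD method that uses only probability weights. Starting from probability measures, it updates the visited state by
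$$\hat\eta_{t+1}(X_t)=(1-\beta_t)\hat\eta_t(X_t)+\beta_t\,\Pi_{\rm C}B_{r(X_t)}\hat\eta_t(X_t'). \tag{2}$$
Here $\beta_t\in[0,1]$, and $X_t'$ has law $P^\pi(\cdot\mid X_t)$ given $X_t$, $\beta_t$ and the past.

Because $\Pi_{\rm C}$ need not be affine, the target in (2) can be a biased estimate of $\Pi_{\rm C}\mathcal T^\pi\hat\eta_t$. It is, however, an unbiased estimate of $\mathcal F\hat\eta_t$, where
$$(\mathcal F\eta)(x)=\sum_{x'}P^\pi(x'\mid x)\,\Pi_{\rm C}B_{r(x)}\eta(x').$$
All proofs are in Appendix B.

**Proposition 1.** *The operator $\mathcal F$ is a $\gamma^{\alpha/2}$-contraction in $\overline{\mathrm{MMD}}$, and its fixed point $\eta_{\rm TD}$ consists of probability measures. Suppose that, almost surely, $\sum_t\beta_t\mathbf 1\{X_t=x\}=\infty$ and $\sum_t\beta_t^2\mathbf 1\{X_t=x\}<\infty$ for all $x$. Then $\hat\eta_t\to\eta_{\rm TD}$ almost surely.*

Non-affinity can therefore move the limit, but it does not prevent convergence. Below, $\star$ stands for any of $\rm C$, $\rm SC$ and $\rm TD$.

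## 4 Accumulation of Projection Errors

**An upper bound.** Our first theorem allows unstructured and state-dependent supports.

**Theorem 1.** *Suppose that every $\Xi(x)$ has fill distance at most $h$, and that $hH^{1/p}\le c$. Then*
$$\overline{\mathrm{MMD}}(\eta_\star,\eta^\pi)\le C\,h^{\alpha/2}H^{\alpha/(2p)}.$$

The proof compares $\eta_\star$ with a copy of $\eta^\pi$ blurred at a scale $\ell\gg h$. It rests on the following inequality, which does not require an affine projection.

**Lemma 1.** *Let $\phi$ be a probability measure on $D$. Suppose that some probability measure $w$ on $\Xi$ satisfies $\sup|U^{w-\phi}|\le\theta$. Then*
$$\|\Pi\mu-\phi\|^2\le\|\mu-\phi\|^2+4\theta$$
*holds for $\Pi=\Pi_{\rm SC}$ and all $\mu\in\mathcal M_1$, and for $\Pi=\Pi_{\rm C}$ and all probability measures $\mu$ on $D$.*

For the blurred target, we construct $w$ with $\theta\lesssim h^\alpha(h/\ell)^d$. The gain $(h/\ell)^d$ is the reciprocal of the number of cells that share the mass, and this is how the dimension enters. The total squared error is at most of order $\ell^\alpha+Hh^p\ell^{-d}$, and the two terms balance at $\ell=hH^{1/p}$.

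**Matching lower bounds.** Let $\mathcal E_\star(\Xi,H)$ be the supremum of $\overline{\mathrm{MMD}}(\eta_\star,\eta^\pi)$ over all finite MDPs and policies, when every state uses the support $\Xi$.

**Theorem 2.** *For every support $\Xi$ with $m$ atoms and separation $q$,*

1. $\mathcal E_\star(\Xi,H)\gtrsim\min\{1/H,\ m^{-1/d}H^{1/p}\}^{\alpha/2}$;
2. $\mathcal E_\star(\Xi,H)\gtrsim\min\{1,\ H\min\{q,1/H\}^\alpha/m\}^{\alpha/(2p)}$.

*Both bounds hold even for deterministic MDPs.*

The proof follows two chains of states that receive the same rewards and have slightly different terminal values. By (1), each projection removes energy from the difference of their estimates. If the estimates are accurate, this difference places substantial mass on few atoms, and so it loses energy quickly. The total loss over $H$ steps cannot exceed the initial energy.

**Corollary 1.** *Let rewards lie in $[0,1]^d$, without rescaling, and let $\varepsilon\le c$. The least size of a support on which $\overline{\mathrm{MMD}}(\eta_\star,\eta^\pi)\le\varepsilon$ for every MDP is*
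$$\Theta\big(\varepsilon^{-2d/\alpha}H^{d+d/(d+\alpha)}\big),$$
*and uniform grids attain this order. The least size of a support on which every return distribution can be represented to accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2d/\alpha}H^d)$.*

## 5 Horizon-Free Accuracy

When $H>1/h$, a backup moves each atom by at most a constant multiple of $h$, and by a vanishing fraction of $h$ as $H$ grows. Each projection then does less damage, but there are more projections per horizon. The next result shows how these effects compete.

**Theorem 3.** *Let $\Xi$ be regular with fill distance $h$, and let $H\ge1/h$. Define $L$ by*
$$L^p=\begin{cases}h^dH^{1-\alpha}&\text{if }\alpha\le1,\\ h^{p-1}&\text{if }\alpha>1\text{ and }\star\in\{{\rm C},{\rm TD}\},\\ h^{p-2}&\text{if }\alpha>1\text{ and }\star={\rm SC}.\end{cases}$$
*If $L\le c$, then $\mathcal E_\star(\Xi,H)\le CL^{\alpha/2}$.*

Together, the three theorems determine the order of the error on regular supports.

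**Corollary 2.** *Let $\Xi$ be regular, and suppose that $\alpha\le1$ or $H\le1/h$. Then*
$$\mathcal E_\star(\Xi,H)\asymp\big(Hh^d\min\{h,1/H\}^\alpha\big)^{\alpha/(2p)}$$
*whenever the right-hand side is at most $c$. In particular, for $\alpha=1$, all $H\ge2$ and all $h\le c$,*
$$\mathcal E_\star(\Xi,H)\asymp\sqrt h\;\min\{H,1/h\}^{1/(2d+2)}.$$

They also identify the energy kernels for which one support can serve every discount factor.

**Corollary 3.** *Let $\mathcal E_\star(m)=\inf_{|\Xi|\le m}\sup_{H\ge2}\mathcal E_\star(\Xi,H)$, where the infimum is over arbitrary supports. As $m\to\infty$:*

1. *if $\alpha<1$, then $\mathcal E_\star(m)\ge c$;*
2. *if $\alpha=1$, then $\mathcal E_\star(m)\asymp m^{-1/(2d+2)}$;*
3. *if $\alpha>1$, then $\mathcal E_\star(m)\to0$.*

For $\alpha=1$, one projection has worst-case error of order $m^{-1/(2d)}$. Bootstrapping over an arbitrary horizon thus replaces $d$ by $d+1$.

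**Remark 1.** The failure for $\alpha<1$ is visible with a single state. If its return is $y\notin\Xi$, then as $H\to\infty$ all three fixed points converge to the distribution with weights proportional to $|z-y|^{-\alpha}$, $z\in\Xi$. On a fine grid, these weights are spread over the whole cube for typical $y$.

## 6 Conclusion

Projection errors in multivariate categorical algorithms accumulate with exponent $\alpha/(2d+2\alpha)$. In fixed dimension, negative weights neither improve nor worsen this exponent, and TD-learning converges without them. The usual energy distance, $\alpha=1$, lies exactly at the threshold for accuracy that is uniform in the horizon.

Some cases remain open. For $\alpha>1$ and $H\gg1/h$, our upper and lower bounds do not match. Uniform grids are shown to be optimal among all supports in Corollary 1 and Corollary 3(2), but not for every pair $(m,H)$. The lower bounds concern supports chosen before the MDP is known. Finally, we have not tracked how the constants depend on $d$.

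# Appendices

## A Further Discussion of Related Work

**Categorical algorithms.** For scalar rewards in $[0,1]$, [RBD+18] bounds the Cramér error by $H/\sqrt{m-1}$. This bound sets the number of atoms in the sample complexity results of [RWM+24] and [KH26]. Corollary 2 replaces it by the exact order $\sqrt{H/m}\,\min\{H,m\}^{1/4}$. In this scalar case the projection is randomized rounding, and a variance calculation already suggests the exponent $1/4$. The multivariate projections have no such description.

Signed weights were used for scalar rewards in [BRCM19] and for vector rewards in [WFGR24]. The finite-time analysis of signed TD in [KH26] controls the bias by requiring $h^\alpha\le\varepsilon^2(1-\gamma^\alpha)/4$. Its bounds on the distance to the fixed point are complementary to our bounds on the bias.

**Analysis techniques.** A projected backup resembles a step of a semi-Lagrangian scheme, which transports and then interpolates. Several of our tools come from numerical analysis.

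- The exponent $d+\alpha$ is the known approximation order of lattice interpolation with $|y|^\alpha$ [Buh90]. See [BB19] for evolution equations and [Sch99] for improved rates on smooth data.
- Smoothing rough data and then optimizing the smoothing scale is classical [BTW75].
- Estimates that improve when displacements are smaller than a cell appear in [CDM13]. Schemes on scattered points are analyzed in [HRW25].
- Lemma 3 is a moving least squares construction [Wen05].
- Lemma 2(2) is a localized form of the eigenvalue bounds for distance matrices in [Bal92].

These works concern linear approximation operators. To our knowledge, the bounds for the nonlinear projection and the lower bounds for arbitrary supports are new, as are the resulting rates for distributional RL.

## B Proofs

### B.1 Preliminaries on the Energy Norm

Write $\mathbb B(u,s)$ for the closed ball with center $u$ and radius $s$. Fix a smooth radial probability density $\chi$ supported in $\mathbb B(0,1)$, and put $\chi_s(y)=s^{-d}\chi(y/s)$. Let $K=\lceil H\rceil$. Since $H\ge2$ and $\alpha<2$,
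$$\frac18\le\gamma^K,\qquad K\le2H,\qquad\gamma^\alpha\le1-\frac{\alpha}{2H}.$$
Convexity of the norm and the identity $\|\delta_y-\delta_z\|=|y-z|^{\alpha/2}$ give, for bounded random vectors,
$$\|\operatorname{Law}(Y)-\operatorname{Law}(Z)\|\le\mathbb E|Y-Z|^{\alpha/2}. \tag{3}$$

**Lemma 2.** *Let $\nu\in\mathcal M_0$.*

1. *For a constant $c_0>0$, $\ \|\nu\|^2=c_0\int_0^\infty\|\nu*\chi_s\|_{L^2}^2\,s^{p-1}\,ds$.*
2. *Let $\nu$ be carried by a finite set $S$, and let $0\le\varrho_z\le\operatorname{dist}(z,S\setminus\{z\})$. Then $\|\nu\|^2\gtrsim\sum_{z\in S}\varrho_z^\alpha\,\nu(\{z\})^2$.*
3. *For each $f\in C_c^\infty(\mathbb R^d)$ there is $C_f$ such that $|\int f((y-a)/\ell)\,\nu(dy)|\le C_f\ell^{-\alpha/2}\|\nu\|$ for all $a$ and all $\ell>0$.*

*Proof.* Let $\Phi=\chi*\chi$. Since $\nu$ has mass zero,
$$\|\nu*\chi_s\|_{L^2}^2=-s^{-d}\iint\big(\Phi(0)-\Phi((y-z)/s)\big)\,\nu(dy)\nu(dz).$$
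The function $\Phi$ is radial, and $0\le\Phi(0)-\Phi(u)\lesssim\min\{1,|u|^2\}$. Hence $\int_0^\infty(\Phi(0)-\Phi(u/s))s^{\alpha-1}ds$ is a finite positive multiple of $|u|^\alpha$. Fubini's theorem gives the first claim.

The regions $\{(y,s):|y-z|<s<\varrho_z/2\}$, for $z\in S$, are disjoint. On the region belonging to $z$, we have $\nu*\chi_s(y)=\nu(\{z\})\chi_s(y-z)$. Restricting the integral in the first claim to these regions gives the second.

By Plancherel's theorem, the first claim reads $\|\nu\|^2=c\int|\hat\nu(\xi)|^2|\xi|^{-p}d\xi$. The third claim follows by Cauchy–Schwarz, because $\int\ell^{2d}|\hat f(\ell\xi)|^2|\xi|^pd\xi$ is proportional to $\ell^{-\alpha}$. ∎

### B.2 TD-Learning Without Signed Measures: Section 3

*Proof of Proposition 1.* Contractivity follows from (1), the scaling of $B_r$, and convexity of the norm. The operator $\mathcal F$ preserves the product of the probability simplices, so its fixed point lies there.

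Put $\beta_t(x)=\beta_t\mathbf 1\{X_t=x\}$ and
$$W_t(x)=\mathbf 1\{X_t=x\}\big(\Pi_{\rm C}B_{r(x)}\hat\eta_t(X'_t)-(\mathcal F\hat\eta_t)(x)\big).$$
These are bounded martingale differences in a finite-dimensional space. For such noise and the stated step sizes, the standard averaging lemma (see [Tsi94]) states that the recursion
$$N_0=0,\qquad N_{t+1}(x)=(1-\beta_t(x))N_t(x)+\beta_t(x)W_t(x)$$
tends to zero almost surely. The remainder $Z_t=\hat\eta_t-\eta_{\rm TD}-N_t$ satisfies
$$Z_{t+1}(x)=(1-\beta_t(x))Z_t(x)+\beta_t(x)\,(\mathcal F\hat\eta_t-\mathcal F\eta_{\rm TD})(x).$$
Let $S=\limsup_t\overline{\mathrm{MMD}}(\hat\eta_t,\eta_{\rm TD})$, which is finite by (3). Since $\sum_t\beta_t(x)=\infty$, we have $\limsup_t\|Z_t(x)\|\le\gamma^{\alpha/2}S$ for every $x$. Thus $S\le\gamma^{\alpha/2}S$, and so $S=0$. ∎

### B.3 The Upper Bound: Section 4

*Proof of Lemma 1.* For the signed projection, the Pythagorean theorem gives
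$$\|\Pi\mu-\phi\|^2=\|\Pi\mu-\Pi\phi\|^2+\|\Pi\phi-\phi\|^2\le\|\mu-\phi\|^2+\|w-\phi\|^2,$$
and $\|w-\phi\|^2=\int U^{w-\phi}\,d(w-\phi)\le2\theta$.

For $\Pi=\Pi_{\rm C}$, expand both squares around $w$:
$$\|\Pi\mu-\phi\|^2-\|\mu-\phi\|^2=\|\Pi\mu-w\|^2-\|\mu-w\|^2+2\int U^{w-\phi}\,d(\Pi\mu-\mu).$$
The first difference on the right is nonpositive, because $\Pi w=w$. The last term is at most $4\theta$. ∎

We next construct $w$. Let $\chi_{u,s}$ be the probability measure with density $\chi_s(\cdot-u)$. Note that $B_r\chi_{u,s}=\chi_{b_ru,\gamma s}$.

**Lemma 3.** *There is a constant $A\ge1$ with the following property. Let $\Xi$ have fill distance at most $h$, and call $(u,s)$ admissible if $Ah\le s\le8Ah$ and $\mathbb B(u,s)\subset D$. For each admissible pair there is a probability measure $\omega_{u,s}$ on $\Xi\cap\mathbb B(u,s)$ with the same moments as $\chi_{u,s}$ up to order $d+2$. Moreover,*
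$$\|\omega_{u,s}-\omega_{u',s'}\|_{\rm TV}\lesssim\frac{|u-u'|+|s-s'|}{h}.$$

*Proof.* Let $\sigma$ be the image of Lebesgue measure on $D$ under a nearest-atom map. This map moves points by at most $h$, so $\sigma(\mathbb B(u,s))\lesssim s^d$.

Let $\mathbf v(y)$ be the vector of monomials of degree at most $d+2$, with first entry $1$. Put $F=\chi\,\mathbf v\mathbf v^\top$ and
$$M=\int F(y)\,dy,\qquad M_{u,s}=s^{-d}\int F\Big(\frac{z-u}s\Big)\sigma(dz).$$
The matrix $M$ is positive definite. Since $\mathbb B(u,s)\subset D$, it also equals $s^{-d}\int_DF((y-u)/s)\,dy$. Replacing $y$ by its nearest atom changes $F((y-u)/s)$ by $O(h/s)$, and only for $y\in\mathbb B(u,2s)$. Hence $M_{u,s}=M+O(1/A)$.

For large $A$, the vector $\mathbf c_{u,s}=M_{u,s}^{-1}M\mathbf e_1$ therefore equals $\mathbf e_1+O(1/A)$, and $\mathbf v^\top\mathbf c_{u,s}>0$ on the unit ball. Define
$$\omega_{u,s}(dz)=\chi_s(z-u)\,\mathbf v\Big(\frac{z-u}s\Big)^{\!\top}\mathbf c_{u,s}\;\sigma(dz).$$
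This measure is nonnegative, and
$$\int\mathbf v\Big(\frac{z-u}s\Big)\omega_{u,s}(dz)=M_{u,s}\mathbf c_{u,s}=M\mathbf e_1=\int\mathbf v(y)\chi(y)\,dy.$$
So the moments agree, including the total mass.

The derivatives of $M_{u,s}$ in $(u,s)$ are $O(1/s)$, and hence so are those of $\mathbf c_{u,s}$. The derivatives of the density $d\omega_{u,s}/d\sigma$ are thus $O(s^{-d-1})$, and they vanish outside $\mathbb B(u,s)$. The admissible pairs form a convex set, so integrating along a segment proves the last claim. ∎

**Decay of potentials.** Write $[y]=1+|y|/h$. For $|y-u|\ge18Ah$, let $f_{y,u}$ be the function $|y-\cdot|^\alpha$ minus its Taylor polynomial of degree $d+2$ at $u$. Taylor's theorem gives
$$|f_{y,u}|+h\,|\nabla f_{y,u}|\lesssim h^\alpha[y-u]^{\alpha-d-3}\quad\text{on }\mathbb B(u,9Ah). \tag{4}$$
Since $\omega_{u,s}-\chi_{u,s}$ annihilates this polynomial,
$$|U^{\omega_{u,s}-\chi_{u,s}}(y)|\lesssim h^\alpha[y-u]^{\alpha-d-3}. \tag{5}$$
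This bound also holds when $|y-u|<18Ah$, because both measures then lie within distance $26Ah$ of $y$.

Now fix $\ell$ with $16Ah\le\ell\le1/2$. Suppose that $\lambda$ is a probability measure with density at most $(8/\ell)^d$, and that $(u,s)$ is admissible for $\lambda$-almost every $u$. Put $\Omega_s\lambda=\int\omega_{u,s}\,\lambda(du)$. Integrating (5) gives
$$\sup|U^{\Omega_s\lambda-\lambda*\chi_s}|\lesssim h^p\ell^{-d}. \tag{6}$$

**Blurred return distributions.** Let $Z$ be uniform on $[1/2,3/2]^d$ and independent of the return. For $0\le k\le K$, define
$$\lambda_0(x)=\operatorname{Law}\big((1-2\ell)G^\pi(x)+\ell Z\big),\qquad\lambda_k=(\mathcal T^\pi)^k\lambda_0,\qquad s_k=8Ah\gamma^k.$$
These measures have three properties.

- The density of $\lambda_k(x)$ is at most $(\gamma^k\ell)^{-d}\le(8/\ell)^d$.
- The pair $(u,s_k)$ is admissible for $\lambda_k(x)$-almost every $u$. Indeed, $\lambda_0(x)$ is carried by $[\ell/2,1-\ell/2]^d$, and $b_r$ maps a ball $\mathbb B(u,s)\subset D$ onto $\mathbb B(b_ru,\gamma s)\subset D$.
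- Both $\lambda_k(x)*\chi_{s_k}$ and $\Omega_{s_k}\lambda_k(x)$ are within $C\ell^{\alpha/2}$ of $\eta^\pi(x)$. This follows from (3) and the contractivity of $\mathcal T^\pi$.

The first two properties also hold with $B_{r(x)}\lambda_{k-1}(x')$ in place of $\lambda_k(x)$.

**Lemma 4.** *Let $\zeta_0,\dots,\zeta_K$ be within $C\ell^{\alpha/2}$ of $\eta^\pi$ in $\overline{\mathrm{MMD}}$, and put $\Delta_k=\overline{\mathrm{MMD}}(\eta_\star,\zeta_k)^2$. If $\Delta_k\le(1-\frac\alpha{4H})\Delta_{k-1}+\theta$ for $1\le k\le K$, then*
$$\overline{\mathrm{MMD}}(\eta_\star,\eta^\pi)^2\lesssim\ell^\alpha+H\theta .$$

*Proof.* Iterating gives $\Delta_K\le e^{-\alpha/4}\Delta_0+2H\theta$. With $E=\overline{\mathrm{MMD}}(\eta_\star,\eta^\pi)<\infty$, the triangle inequality yields
$$E-C\ell^{\alpha/2}\le e^{-\alpha/8}\big(E+C\ell^{\alpha/2}\big)+\sqrt{2H\theta}.$$
Rearranging proves the claim. ∎

*Proof of Theorem 1.* Take $\ell=16AhH^{1/p}$, which is at most $1/2$ if $c\le1/(32A)$. Let $\zeta_k(x)=\lambda_k(x)*\chi_{s_k}$, so that $\zeta_k=\mathcal T^\pi\zeta_{k-1}$.

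By (6), applied to the support $\Xi(x)$, both $\zeta_k(x)$ and
$$B_{r(x)}\zeta_{k-1}(x')=\big(B_{r(x)}\lambda_{k-1}(x')\big)*\chi_{s_k}$$
satisfy the hypothesis of Lemma 1 with $\theta\lesssim h^p\ell^{-d}$.

For $\star\in\{{\rm C},{\rm SC}\}$, apply that lemma with $\mu=(\mathcal T^\pi\eta_\star)(x)$ and $\phi=\zeta_k(x)$. For $\star={\rm TD}$, apply it with $\mu=B_{r(x)}\eta_\star(x')$ and $\phi=B_{r(x)}\zeta_{k-1}(x')$, and then average over $x'$ using convexity of the squared norm. In every case,
$$\Delta_k\le\gamma^\alpha\Delta_{k-1}+Ch^p\ell^{-d}.$$
Lemma 4 bounds the squared error by a multiple of $\ell^\alpha+Hh^p\ell^{-d}\asymp h^\alpha H^{\alpha/p}$. ∎

### B.4 The Lower Bounds: Section 4

*Proof of Theorem 2.* Let $E$ be the worst-case error over deterministic MDPs. It is positive, since every Dirac mass in $D$ is a return distribution, and we may assume that it is finite. Put $\ell=(\Lambda E)^{2/\alpha}$, where $\Lambda\ge1$ is a constant chosen below. It suffices to bound $\ell$ from below. Both claims hold if $\ell>1/2$, so assume $\ell\le1/2$.

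**A random MDP.** Draw $y_0$ uniformly from $[0,1/2]^d$, and let $y_0'=y_0+\ell\mathbf e_1$. Independently, draw $r_1,\dots,r_K$ i.i.d. uniformly from $[0,1/H]^d$.

The MDP consists of two chains, $x_K\to\dots\to x_0$ and $x'_K\to\dots\to x_0'$. For $k\ge1$, both $x_k$ and $x_k'$ have reward $r_k$. The states $x_0$ and $x_0'$ are absorbing, with rewards $y_0/H$ and $y_0'/H$.

The returns are $y_k=r_k+\gamma y_{k-1}$ and $y'_k=r_k+\gamma y'_{k-1}$. Hence $|y_k-y_k'|\ge\ell/8$, and the density of $y_k$ is at most $16^d$.

Let $\nu_k=\eta_\star(x_k)-\eta_\star(x'_k)$. This measure is carried by $\Xi$, depends only on $y_0,r_1,\dots,r_k$, and satisfies
$$\|\nu_k-(\delta_{y_k}-\delta_{y_k'})\|\le2E. \tag{7}$$

**The total loss of energy is small.** Transitions are deterministic, so each of the three fixed points satisfies $\eta_\star(x_{k+1})=\Pi B_{r_{k+1}}\eta_\star(x_k)$ for the appropriate projection $\Pi$. The same holds on the second chain. Put
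$$J_k=\|B_{r_{k+1}}\nu_k-\nu_{k+1}\|^2 .$$
By (1), $\|\nu_{k+1}\|^2+J_k\le\|\nu_k\|^2$. Therefore
$$\sum_{k=0}^{K-1}J_k\le\|\nu_0\|^2\le(\ell^{\alpha/2}+2E)^2\le9\ell^\alpha. \tag{8}$$

**Accurate estimates are concentrated.** Fix a smooth $f$ with values in $[0,1]$ that equals $1$ on $\mathbb B(0,1/32)$ and vanishes outside $\mathbb B(0,1/16)$. Put $f_k(y)=f((y-y_k)/\ell)$. If $|u|\le\ell/32$, then $f_k(y_k+u)=1$ and $f_k(y_k'+u)=0$. By (7) and Lemma 2(3), choosing $\Lambda\ge4C_f$ gives
$$\int f_k(y+u)\,\nu_k(dy)\ge\frac12\qquad\text{for all }|u|\le\ell/32. \tag{9}$$

Let $n_k$ be the number of atoms in $\mathbb B(y_k,\ell/16)$. The density bound for $y_k$ gives $\mathbb En_k\lesssim m\ell^d$. Taking $u=0$ in (9) shows that $n_k\ge1$ and, by Cauchy–Schwarz, that $\sum_z\nu_k(\{z\})^2\ge1/(4n_k)$. With Jensen's inequality, we obtain
$$\ell\gtrsim m^{-1/d},\qquad\mathbb E\sum_{z\in\Xi}\nu_k(\{z\})^2\gtrsim\frac1{m\ell^d}. \tag{10}$$

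**The second claim.** Let $\varrho=c_1\min\{q,1/H\}$ with $c_1\le1/2$, and fix $z\in\Xi$. The point $b_{r_{k+1}}z$ is uniform on a cube of side $1/H$ and is independent of $\nu_k$. By separation, at most $C(1+1/(Hq))^d$ atoms lie within $\varrho$ of that cube. Thus, for small $c_1$,
$$\mathbb P\big(\operatorname{dist}(b_{r_{k+1}}z,\Xi)<\varrho\big)\le C(\varrho H+\varrho/q)^d\le\frac12 .$$

Outside this event, $B_{r_{k+1}}\nu_k-\nu_{k+1}$ has mass $\nu_k(\{z\})$ at $b_{r_{k+1}}z$. This point is at distance at least $\varrho$ from the rest of $\Xi\cup b_{r_{k+1}}\Xi$, because $\gamma q\ge\varrho$. Lemma 2(2) and (10) give
$$\mathbb EJ_k\gtrsim\frac{\varrho^\alpha}{m\ell^d}.$$
Summing over $k$ and using (8) yields $\ell^p\gtrsim H\varrho^\alpha/m$, as required.

**The first claim.** We may assume $\ell\le1/H$. Let $\varrho=c_2m^{-1/d}$. By (10), $\varrho\le\ell/32$ for small $c_2$. Call $y\in\mathbb B(y_k,\ell/16)$ *free* if $\operatorname{dist}(b_{r_{k+1}}y,\Xi)\ge\varrho$.

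Only atoms in $\mathbb B(y_k,2\sqrt d/H)$ can prevent such a point from being free. The expected number of these atoms is at most $CmH^{-d}$. Let $\mathcal A_k$ be the event that there are at most $2CmH^{-d}$ of them. This event is determined by $y_k$ and has probability at least $1/2$.

Condition on $y_0,r_1,\dots,r_k$. On $\mathcal A_k$, each $y\in\mathbb B(y_k,\ell/16)$ fails to be free with probability at most $C'mH^{-d}(\varrho H)^d=C'c_2^d$. For small $c_2$, this is at most $1/2$.

Let $s<\varrho$. Averaging (9) over $u\sim\chi_s$ gives $\int f_k\,(\nu_k*\chi_s)\,dy\ge1/2$. By Cauchy–Schwarz,
$$\int_{\mathbb B(y_k,\ell/16)}|\nu_k*\chi_s|^2\,dy\gtrsim\ell^{-d}.$$

Now $J_k=\gamma^\alpha\|\nu_k-B_{r_{k+1}}^{-1}\nu_{k+1}\|^2$. The measure $B_{r_{k+1}}^{-1}\nu_{k+1}$ is carried by $b_{r_{k+1}}^{-1}\Xi$, so its convolution with $\chi_s$ vanishes at free points. Restrict the integral in Lemma 2(1) to free points and to $s<\varrho$, and take expectations. This gives
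$$\mathbb EJ_k\gtrsim\int_0^\varrho\ell^{-d}s^{p-1}\,ds\asymp\varrho^p\ell^{-d}.$$
By (8), $\ell^p\gtrsim H\varrho^p$, which is the first claim. ∎

*Proof of Corollary 1.* After rescaling, the required accuracy is $\varepsilon H^{-\alpha/2}$. By Theorem 1, it is achieved by a uniform grid with $h\asymp\varepsilon^{2/\alpha}H^{-1-1/p}$. Conversely, if $\varepsilon$ is smaller than the constant in Theorem 2(1), that bound forces $m^{-1/d}H^{1/p}\lesssim\varepsilon^{2/\alpha}/H$. This proves the first statement.

For the second, rounding to the nearest point of a uniform grid has error $O(m^{-\alpha/(2d)})$ by (3). For any $m$ atoms, a volume comparison gives a point $y\in D$ at distance at least $cm^{-1/d}$ from all of them. By Lemma 2(2), every signed measure of mass $1$ on these atoms is at distance at least $cm^{-\alpha/(2d)}$ from $\delta_y$. ∎

### B.5 Horizon-Free Accuracy: Section 5

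*Proof of Theorem 3.* Taking $c<1$, the assumption $L\le c$ implies $h<1$, and hence $L\ge h$. If $H\le4\sqrt d/q$, then $H\asymp1/h$ and $hH^{1/p}\lesssim L$, so Theorem 1 applies. We therefore assume $\sqrt d/H\le q/4$.

Use the construction of Section B.3 with $\ell=16AL$. This time we compare with the discrete measures $\zeta_k(x)=\Omega_{s_k}\lambda_k(x)$.

Fix $1\le k\le K$ and states $x,x'$. Abbreviate $b=b_{r(x)}$, $B=B_{r(x)}$, $\lambda=\lambda_{k-1}(x')$ and $s=s_{k-1}$. Define
$$\nu=\eta_\star(x')-\Omega_s\lambda,\qquad w_{x'}=\Omega_{\gamma s}B\lambda,\qquad\tau=B\Omega_s\lambda-w_{x'} .$$
Then $B\eta_\star(x')-w_{x'}=B\nu+\tau$. Our goal is the one-step bound
$$\|\Pi_{\rm SC}B\eta_\star(x')-w_{x'}\|^2\le\Big(1-\frac\alpha{4H}\Big)\|\nu\|^2+\frac{CL^p}{H\ell^d}. \tag{11}$$

**The potential of $\tau$.** For $z\in D$, let $t_z=|bz-z|$. This function is $1/H$-Lipschitz, and $t_z\le\sqrt d/H\le q/4\le h/2$. For $z\in\Xi$, put
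$$g_z=t_z^\alpha+h^{\alpha-1}t_z+\frac{h^\alpha}H,\qquad a_z=\int[z-u]^{\alpha-d-2}\,\lambda(du).$$
We claim that
$$|U^\tau(y)|\lesssim g_za_z\qquad\text{for }z\in\Xi\text{ and }y\in\{z,bz\}. \tag{12}$$

Write $\tau=\int\tau_u\,\lambda(du)$, where $\tau_u=B\omega_{u,s}-\omega_{bu,\gamma s}$. Both terms have the moments of $\chi_{bu,\gamma s}$ up to order $d+2$, so $\tau_u$ annihilates polynomials of that degree. For any function $f$,
$$\int f\,d\tau_u=\int(f\circ b-f)\,d\omega_{u,s}+\int f\,d(\omega_{u,s}-\omega_{bu,\gamma s}). \tag{13}$$
All points involved lie in $\mathbb B(u,9Ah)$. Put $\bar t_u=t_u+h/H$. The map $b$ moves the atoms of $\omega_{u,s}$ by $O(\bar t_u)$. By Lemma 3, the last measure in (13) has total variation $O(\bar t_u/h)$.

If $|y-u|\ge18Ah$, take $f=f_{y,u}$ in (13). Then (4) gives
$$|U^{\tau_u}(y)|\lesssim h^{\alpha-1}\bar t_u\,[y-u]^{\alpha-d-3}.$$

Otherwise, take $f=|y-\cdot|^\alpha$. The second integral in (13) is $O(h^{\alpha-1}\bar t_u)$. In the first integral, the atom $z$ contributes at most $t_z^\alpha$. For any other atom $z'$ of $\omega_{u,s}$, the segment from $z'$ to $bz'$ stays at distance between $q/2$ and $27Ah$ from $y$. On that segment, $|\nabla f|\lesssim h^{\alpha-1}$.

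Since $[y-u]\asymp[z-u]$, both cases give
$$|U^{\tau_u}(y)|\lesssim\big(t_z^\alpha+h^{\alpha-1}\bar t_u\big)[z-u]^{\alpha-d-3}.$$
The Lipschitz property of $t$ gives $\bar t_u\le(t_z+h/H)[z-u]$. Integrating over $u$ proves (12).

Because $\alpha-d-2<-d$, the density bound on $\lambda$ gives $a_z\lesssim(h/\ell)^d$, and separation gives $\sum_za_z\lesssim1$. Let $g=\max_zg_z$. Using $hH\ge1$, we obtain
$$\sum_za_z^2\lesssim\Big(\frac h\ell\Big)^d,\qquad g\lesssim\begin{cases}H^{-\alpha}&\alpha\le1,\\h^{\alpha-1}/H&\alpha>1.\end{cases} \tag{14}$$
In all cases $gh^d\lesssim L^p/H$. The measure $\tau$ is carried by $\Xi\cup b\Xi$ and has total variation at most $2$. Hence (12) gives
$$\|\tau\|^2=\int U^\tau\,d\tau\lesssim g\,(h/\ell)^d\lesssim\frac{L^p}{H\ell^d}. \tag{15}$$

**Probability weights.** If $\star\in\{{\rm C},{\rm TD}\}$, then $\nu$ has total variation at most $2$. So (12) gives $|\langle B\nu,\tau\rangle|\lesssim g(h/\ell)^d$. The left side of (11) is at most
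$$\|B\nu+\tau\|^2=\gamma^\alpha\|\nu\|^2+2\langle B\nu,\tau\rangle+\|\tau\|^2,$$
and (11) follows.

**Signed weights.** Here we have no bound on the total variation of $\nu$, so we use the energy removed by the projection. Let $Q$ be the orthogonal projection of $\mathcal M_0$ onto its subspace of measures carried by $\Xi$, and let $Q^\perp=I-Q$.

The left side of (11) equals $\|B\nu+\tau\|^2-\|Q^\perp(B\nu+\tau)\|^2$. Since $\|Q^\perp(B\nu+\tau)\|^2\ge\frac12\|Q^\perp B\nu\|^2-\|\tau\|^2$, it is at most
$$\gamma^\alpha\|\nu\|^2-\tfrac12\|Q^\perp B\nu\|^2+2\langle B\nu,\tau\rangle+2\|\tau\|^2. \tag{16}$$

Write $\nu_z=\nu(\{z\})$. If $t_z>0$, then $bz\notin\Xi$, so $Q^\perp B\nu$ has mass $\nu_z$ at $bz$. This point is at distance at least $t_z$ from the rest of $\Xi\cup b\Xi$. Lemma 2(2) therefore gives
$$\|Q^\perp B\nu\|^2\gtrsim\sum_zt_z^\alpha\nu_z^2,\qquad\|\nu\|^2\gtrsim h^\alpha\sum_z\nu_z^2 .$$

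Put $\kappa_z=t_z^\alpha+h^\alpha/H$, and recall that $\gamma^\alpha\le1-\frac\alpha{2H}$. By (12), the expression (16) is at most
$$\Big(1-\frac\alpha{4H}\Big)\|\nu\|^2+\sum_z\big(Cg_za_z|\nu_z|-c\,\kappa_z\nu_z^2\big)+2\|\tau\|^2 .$$
Maximizing over each $\nu_z$ bounds the sum by $C\sum_za_z^2g_z^2/\kappa_z$.

- If $\alpha\le1$, then $t_z\le h$ implies $g_z\le2\kappa_z$. So $g_z^2/\kappa_z\le2g\lesssim H^{-\alpha}$.
- If $\alpha>1$, then $g_z^2/\kappa_z\le g^2Hh^{-\alpha}\lesssim h^{\alpha-2}/H$.

In both cases, (14) and (15) give (11).

**Iteration.** We have $\zeta_k(x)=\sum_{x'}P^\pi(x'\mid x)\,w_{x'}$. Recall that $\Pi_{\rm SC}$ is affine and that $\Pi_{\rm C}=\Pi_{\rm C}\Pi_{\rm SC}$. Also, $\Pi_{\rm C}$ is nonexpansive and fixes $\zeta_k(x)$ and every $w_{x'}$. Hence each of the three fixed-point equations implies
$$\|\eta_\star(x)-\zeta_k(x)\|\le\max_{x'}\|\Pi_{\rm SC}B_{r(x)}\eta_\star(x')-w_{x'}\|.$$
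By (11), Lemma 4 applies with $\theta=CL^p/(H\ell^d)$. The squared error is at most a multiple of $\ell^\alpha+L^p\ell^{-d}\asymp L^\alpha$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 1 when $H\le1/h$, and Theorem 3 otherwise. The lower bound is Theorem 2(2) with $q\asymp h$ and $m\asymp h^{-d}$. When $\alpha=1$, we have $Hh^d\min\{h,1/H\}\le h^d$, so the smallness condition holds for all $H$ once $h$ is small. ∎

*Proof of Corollary 3.* Fix any support with at most $m$ atoms, and take $H\ge\max\{2,1/q\}$. Theorem 2(2) gives
$$\mathcal E_\star(\Xi,H)\gtrsim\min\{1,\ H^{1-\alpha}/m\}^{\alpha/(2p)}.$$
Letting $H\to\infty$ proves the first statement and the lower bound in the second.

For the upper bounds, take a uniform grid with $h\asymp m^{-1/d}$. If $\alpha=1$, Corollary 2 bounds its error by $Ch^{d/(2d+2)}$ for all $H$. If $\alpha>1$, Theorems 1 and 3 bound it by $Ch^{\alpha(p-2)/(2p)}$ for all $H$. This tends to zero because $p>2$. ∎

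*Proof of Remark 1.* In this proof, constants may depend on $\Xi$ and $y$. Let $\eta=\eta_{\rm SC}$ have weights $\eta_z$, and put $V=\sum_z|\eta_z|$. The backup $b$ satisfies $bz-z=(y-z)/H$.

The equation $\eta=\Pi_{\rm SC}B\eta$ says that $U^{\eta-B\eta}$ is constant on $\Xi$. For $z\in\Xi$,
$$2U^{\eta-B\eta}(z)=\sum_{z'}\eta_{z'}\big(|z-bz'|^\alpha-|z-z'|^\alpha\big)=\eta_z\frac{|z-y|^\alpha}{H^\alpha}+O(V/H).$$
Together with $\sum_z\eta_z=1$, this gives
$$\eta_z=\frac{|z-y|^{-\alpha}}{\sum_{z'}|z'-y|^{-\alpha}}+O(VH^{\alpha-1}).$$
Since $\alpha<1$, summing absolute values shows that $V$ stays bounded as $H\to\infty$. The weights therefore converge to the stated limit. They are positive for large $H$, and then $\eta=\Pi_{\rm C}B\eta$, so the three fixed points coincide. ∎
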